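\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{When does the lexicographically optimal completion avoid ordinal violations? \\
Cycles, ties, and unequal intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
{\small ``\emph{It is widely agreed that the number of rank reversals is an important consideration when choosing a weight vector.}''\footnote{~Source: \citet[Section~1]{FurtadoJohnson2026}.}}

\begin{abstract}
\noindent
The lexicographically optimal completion of a pairwise comparison matrix is known to avoid ordinal violations if the preferences are acyclic and have the same intensity. We relax both assumptions. The known comparisons may form any connected graph, including cycles and ties, and the strict preferences may have any intensities between $\alpha > 1$ and $\beta$. For $n$ items, the logarithmic least squares weights of the completed matrix are proved to respect every strict preference that lies on no directed cycle if $\beta^{n-2} < \alpha^n$. No completion method, combined with an anonymous weighting method that commutes with rescaling the items, has this guarantee on a wider range. For the eigenvector method, we give a sufficient condition that is also necessary for odd $n \geq 7$. Finally, for each connected directed acyclic graph, we find the exact range of intensities on which the lexicographically optimal completion avoids ordinal violations under all weighting methods that respect row dominance.

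\medskip
\noindent \textbf{\emph{MSC} class}: 15B48, 90B50, 91B08

\medskip
\noindent \textbf{\emph{JEL} classification number}: C44, D71
\end{abstract}

\section{Introduction} \label{Sec1}

Priorities are often derived from pairwise comparisons, usually by the eigenvector method \citep{Saaty1977} or the logarithmic least squares method \citep{CrawfordWilliams1985}. If some comparisons are missing, they can be estimated first by minimising inconsistency \citep{BozokiFulopRonyai2010}. The resulting weights may, however, contain an ordinal violation: an item is preferred to another but does not receive a higher weight \citep{GolanyKress1993}.

\citet{CsatoRonyai2016} have shown that the incomplete versions of both methods can fail in this way even if the preferences are acyclic and equally intense. \citet{Csato2024} has proved that, for such preferences, the failure is excluded by the \emph{lexicographically optimal completion} of \citet{AgostonCsato2024}, and has left the case of different intensities open. This theorem is the closest predecessor of our work. The survey of \citet{CsatoBozoki2026} reports it with the same two assumptions, and we are not aware of any extension.

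Related studies address other questions. \citet{Csato2025} bounds the intensities to avoid ordinal violations by the incomplete logarithmic least squares method, but only for the graph of the best--worst method. \citet{FaramondiOlivaBozoki2020} add ordinal constraints to the optimisation problem, while \citet{FurtadoJohnson2026} construct efficient weight vectors with the fewest violations. \citet{FurtadoJohnson2025} study completions that minimise the inconsistency of the worst triad.

Real judgements are rarely equally intense, and a single cycle or tie anywhere in the data makes the theorem of \citet{Csato2024} inapplicable. What remains of the guarantee in general? Assume that $n \geq 3$ items are compared along a connected graph, and the strict preferences have intensities between $\alpha > 1$ and $\beta$. Call a strict preference \emph{uncontested} if it lies on no directed cycle, where a tie can be traversed in both directions. We prove the following for the lexicographically optimal completion.
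\begin{itemize}
\item
If $\alpha = \beta$, both weighting methods respect all uncontested preferences, whatever cycles and ties occur elsewhere (Theorem~\ref{Theo1}). The earlier theorem is the special case of acyclic graphs.
\item
The logarithmic least squares method always respects the uncontested preferences if and only if $\beta^{n-2} < \alpha^n$. Outside this range, every anonymous weighting method that commutes with rescaling fails already on a complete acyclic matrix (Theorem~\ref{Theo2}).
\item
For the eigenvector method and $n \geq 7$, the condition
\[
(n-2) \, \frac{\beta - \alpha}{\beta + \alpha} < \frac{\alpha^2 - 1}{\alpha^2 + 1}
\]
is sufficient, and it is necessary if $n$ is odd (Theorem~\ref{Theo3}). For acyclic preferences, the critical number of items is located in an interval shorter than $\log (\alpha \beta)$ (Theorem~\ref{Theo4}).
\item
For a given connected directed acyclic graph $G$ that is not a tree, all weighting methods that respect row dominance always avoid ordinal violations if and only if $\beta \leq \alpha^{1 + 2 \kappa(G)}$, where $0 \leq \kappa(G) \leq 1$ is an explicit parameter of the graph (Theorem~\ref{Theo5}).
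\end{itemize}
Two ideas are taken from \citet{Csato2024}: the optimum is tested against a competing completion, and weights are compared through the rows of the matrix. The proof there uses only the most inconsistent triad, which is not enough here (Example~\ref{Examp1}). Our competitor is obtained by truncating the optimal completion itself.

The paper has the following structure. Section~\ref{Sec2} sets out the concepts and the problem, Section~\ref{Sec3} states and proves the results, and Section~\ref{Sec4} discusses what remains open.

\section{Preliminaries} \label{Sec2}

The items are $1, \dots, n$ with $n \geq 3$. Logarithms are natural unless stated otherwise.

\subsection{Pairwise comparison matrices and weighting methods} \label{Sec21}

\begin{definition}
\emph{Pairwise comparison matrix}:
A positive $n \times n$ matrix $\mathbf{B} = [b_{k\ell}]$ with $b_{k\ell} b_{\ell k} = 1$ for all $k, \ell$ is a (complete) \emph{pairwise comparison matrix}.
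\end{definition}

\begin{definition}
\emph{Weighting method}:
A \emph{weighting method} maps each pairwise comparison matrix $\mathbf{B}$ to a positive vector $\mathbf{w}$ whose entries sum to one. The \emph{eigenvector method} takes the positive solution of $\mathbf{B} \mathbf{w} = \lambda_{\max} \mathbf{w}$, where $\lambda_{\max}$ is the Perron eigenvalue. The \emph{logarithmic least squares method} takes $w_k$ proportional to $\left( \prod_{\ell} b_{k\ell} \right)^{1/n}$.
\end{definition}

\begin{definition}
\emph{Rescaling}:
The \emph{rescaling} of $\mathbf{B}$ by a positive vector $\mathbf{d}$ is the matrix $\mathbf{B}^{\mathbf{d}} = [b_{k\ell} d_k / d_\ell]$.
\end{definition}

\begin{definition}
\emph{Properties of weighting methods}:
Row $i$ of $\mathbf{B}$ \emph{dominates} row $j$ if $b_{ij} > 1$ and $b_{ik} \geq b_{jk}$ for all $k$. A weighting method
\begin{itemize}
\item
\emph{respects row dominance} if $w_i > w_j$ whenever row $i$ dominates row $j$;
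\item
is \emph{anonymous} if relabelling the items relabels the weights accordingly;
\item
\emph{commutes with rescaling} if the weights of $\mathbf{B}^{\mathbf{d}}$ are proportional to $d_k w_k$, where $\mathbf{w}$ is the weight vector of $\mathbf{B}$.
\end{itemize}
\end{definition}

The eigenvector and the logarithmic least squares methods have all three properties. The first is \citet[Lemma~3]{Csato2024}, and the other two follow by substitution.

\subsection{Directed graphs and incomplete pairwise comparisons} \label{Sec22}

In an \emph{incomplete} pairwise comparison matrix $\mathbf{A}$, some pairs $a_{k\ell}, a_{\ell k}$ of off-diagonal entries may be missing. Complete matrices are a special case. Rescaling acts on the known entries.

\begin{definition}
\emph{Preference graph}:
The \emph{preference graph} of $\mathbf{A}$ has the items as vertices, and an arc $(k,\ell)$ whenever $k \neq \ell$, $a_{k\ell}$ is known, and $a_{k\ell} \geq 1$. Thus, a tie gives two opposite arcs. Matrix $\mathbf{A}$ is \emph{acyclic} if its preference graph has no directed cycle.
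\end{definition}

All preference graphs are assumed to be weakly connected.

\begin{definition}
\emph{$(\alpha, \beta)$-matrix}:
Let $1 < \alpha \leq \beta$. An incomplete pairwise comparison matrix is an \emph{$(\alpha, \beta)$-matrix} if every known entry greater than one lies in $[\alpha, \beta]$.
\end{definition}

Every incomplete pairwise comparison matrix is an $(\alpha, \beta)$-matrix for suitable parameters. The matrices studied by \citet{Csato2024} are the acyclic $(\alpha, \alpha)$-matrices.

\begin{definition}
\emph{Circuit}:
A \emph{circuit} $Q$ is a simple cycle of length $|Q| \geq 3$ in the undirected graph of known comparisons, together with a direction of traversal. Its \emph{steps} are the ordered pairs of consecutive items.
\end{definition}

We use a classical fact on potentials \citep[Theorem~8.2]{Schrijver2003}.

\begin{lemma} \label{LemPot}
Let each arc $(k,\ell)$ of a finite directed graph have a real cost $c_{k\ell}$. If no simple directed cycle has a negative total cost, then there are real numbers $p_k$ such that $p_k - p_\ell \leq c_{k\ell}$ for every arc $(k,\ell)$.
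\end{lemma}

\subsection{The lexicographically optimal completion} \label{Sec23}

A \emph{completion} of $\mathbf{A}$ is a pairwise comparison matrix $\mathbf{B}$ that agrees with all known entries of $\mathbf{A}$. Write
\[
x_{k\ell} = \log b_{k\ell}, \qquad t_{k\ell h} = t_{k\ell h}(\mathbf{X}) = x_{k\ell} + x_{\ell h} + x_{hk}.
\]
The number $t_{k\ell h}$ changes sign if two indices are swapped, and is zero if two indices coincide. Three distinct items form a \emph{triad}, whose inconsistency is $TI_{k\ell h} = \exp |t_{k\ell h}|$. For a circuit $Q$, let $x(Q)$ be the sum of $x_{k\ell}$ over its steps. It depends only on $\mathbf{A}$.

\begin{definition}
\emph{Lexicographically optimal completion} \citep{AgostonCsato2024}:
A completion is \emph{lexicographically optimal} if the vector of its triad inconsistencies, sorted in non-increasing order, is lexicographically minimal among all completions.
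\end{definition}

For a connected graph, there is exactly one such completion \citep[Theorem~1]{AgostonCsato2024}. From now on, it is denoted by $\mathbf{B}$. Rescaling does not change any $t_{k\ell h}$, hence $\mathbf{B}^{\mathbf{d}}$ is the lexicographically optimal completion of $\mathbf{A}^{\mathbf{d}}$.

\subsection{The research question} \label{Sec24}

\begin{definition}
\emph{Ordinal violation}:
A weight vector $\mathbf{w}$ \emph{respects} the preference $a_{ij} > 1$ if $w_i > w_j$. Otherwise, it shows an \emph{ordinal violation}.
\end{definition}

As in \citet{CsatoBozoki2026}, only strict preferences can be violated: tied items are not required to have equal weights. If a strict preference lies on a directed cycle, no weight vector agrees with all comparisons along this cycle. Therefore, we focus on the remaining ones, in the spirit of the extended Condorcet criterion of voting theory \citep{Truchon1998}.

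\begin{definition}
\emph{Uncontested preference}:
The preference $a_{ij} > 1$ is \emph{uncontested} if the preference graph contains no directed walk from $j$ to $i$.
\end{definition}

In an acyclic matrix, every preference is uncontested. We ask for which values of $n$, $\alpha$, and $\beta$ the weights derived from $\mathbf{B}$ respect all uncontested preferences.

\section{The main results} \label{Sec3}

The known answer concerns acyclic matrices with $\alpha = \beta$ \citep[Theorem~1]{Csato2024}. To go beyond it, three properties of the lexicographically optimal completion are established first.

\subsection{Three properties of the completion} \label{Sec31}

The estimated entries can be much greater than the known ones, as they are along a path of comparisons. However, such entries cannot occur in a highly inconsistent triad.

\begin{lemma} \label{LemTrunc}
Assume that all known entries of $\mathbf{A}$ are at most $\gamma$, where $\gamma \geq 1$. If a triad of $\mathbf{B}$ has $TI > \gamma$, then all its entries lie in $[1/\gamma, \gamma]$.
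\end{lemma}

\begin{proof}
Let $\delta = \log \gamma$ and $y_{k\ell} = \max \{ -\delta; \min \{ \delta; x_{k\ell} \} \}$. Matrix $\mathbf{Y}$ is skew-symmetric and agrees with $\mathbf{X}$ in the known positions, so it is the logarithm of a completion.

Suppose that $t_{k\ell h}(\mathbf{Y}) > \delta$. Each of its three terms exceeds $-\delta$ because the other two sum to at most $2 \delta$. Hence, none of them has been increased by the truncation:
\begin{equation} \label{eq_trunc}
t_{k\ell h}(\mathbf{Y}) > \delta \quad \Longrightarrow \quad y_{k\ell} \leq x_{k\ell}, \quad y_{\ell h} \leq x_{\ell h}, \quad y_{hk} \leq x_{hk}.
\end{equation}
Applying this to both orientations of a triad gives
\begin{equation} \label{eq_compare}
\max \{ \delta; |t_{k\ell h}(\mathbf{Y})| \} \leq \max \{ \delta; |t_{k\ell h}(\mathbf{X})| \}.
\end{equation}

We claim that \eqref{eq_compare} is an equality for every triad. Otherwise, sort the left-hand sides and the right-hand sides into non-increasing vectors $\mathbf{u}$ and $\mathbf{v}$. Then $\mathbf{u} \leq \mathbf{v}$ coordinatewise, and $u_s < v_s$ for some $s$. Since $v_s > \delta$, the numbers $v_1, \dots, v_s$ are the $s$ largest values of $|t(\mathbf{X})|$. The $s$ largest values of $|t(\mathbf{Y})|$ are at most $u_1, \dots, u_s$, respectively. Thus, $\mathbf{Y}$ gives a lexicographically smaller completion, which is impossible.

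Consequently, $|t_{k\ell h}(\mathbf{X})| > \delta$ implies $|t_{k\ell h}(\mathbf{Y})| = |t_{k\ell h}(\mathbf{X})|$. Orient the triad such that $t_{k\ell h}(\mathbf{Y}) > \delta$. Then $t_{k\ell h}(\mathbf{Y}) \geq t_{k\ell h}(\mathbf{X})$, so the three inequalities on the right of \eqref{eq_trunc} are equalities. Therefore, $x_{k\ell}, x_{\ell h}, x_{hk} \in [-\delta, \delta]$.
\end{proof}

The large entries can even be removed by a rescaling that leaves a chosen known comparison unchanged.

\begin{lemma} \label{LemBox}
Assume that all known entries of $\mathbf{A}$ are at most $\gamma$, and $a_{ij}$ is known, $i \neq j$. There is a positive vector $\mathbf{d}$ with $d_i = d_j$ such that all entries of $\mathbf{B}^{\mathbf{d}}$ lie in $[1/\gamma, \gamma]$.
\end{lemma}

\begin{proof}
Let $\delta = \log \gamma$. For any sequence of items $k_0, \dots, k_s$ with $s \geq 1$, we show that
\begin{equation} \label{eq_walk}
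x_{k_0 k_s} \leq \delta \quad \Longrightarrow \quad x_{k_0 k_1} + \dots + x_{k_{s-1} k_s} \leq s \delta.
\end{equation}
This is clear if $s = 1$, or if no term exceeds $\delta$. Otherwise, take two consecutive terms $x_{k\ell}$ and $x_{\ell h}$, one of which exceeds $\delta$. Then $t_{k\ell h} \leq \delta$, either by Lemma~\ref{LemTrunc} or because two indices coincide. Hence, $x_{k\ell} + x_{\ell h} \leq x_{kh} + \delta$, and \eqref{eq_walk} follows by induction after deleting this occurrence of $\ell$.

On the complete directed graph, set $c_{ij} = c_{ji} = 0$, and $c_{k\ell} = \delta - x_{k\ell}$ for all other arcs. Consider a simple directed cycle. If it contains neither $(i,j)$ nor $(j,i)$, its cost is non-negative by \eqref{eq_walk} with $k_0 = k_s$. If it contains exactly one of them, \eqref{eq_walk} applies to the rest of the cycle since $|x_{ij}| \leq \delta$. If it contains both, its cost is zero. Lemma~\ref{LemPot} provides numbers $p_k$ with $p_i = p_j$ and $x_{k\ell} + p_k - p_\ell \leq \delta$ for all $k, \ell$. Take $d_k = \exp p_k$.
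\end{proof}

The third property bounds the inconsistency of a triad by means of the known entries.

\begin{lemma} \label{LemLocal}
Let $a_{ij}$ be known, $i \neq j$, and $\delta \geq 0$. Assume that $x(Q) \leq \delta |Q|$ for every circuit $Q$, and $x(Q) \leq \delta (|Q| - 2)$ for every circuit $Q$ that has $(i,j)$ as a step. Then $t_{ijk} \leq \delta$ for all $k$.
\end{lemma}

\begin{proof}
Take an arc $(k,\ell)$ for each known off-diagonal entry. Set $c_{ij} = -\delta - x_{ij}$, and $c_{k\ell} = \delta - x_{k\ell}$ for all other arcs. A cycle of length two has cost $0$ or $2 \delta$, and longer simple cycles have a non-negative cost by assumption. Rescale by $d_k = \exp p_k$, where $p_k$ is given by Lemma~\ref{LemPot}. The logarithms $x'_{k\ell}$ of the rescaled entries satisfy $x'_{ij} \leq -\delta$, and $x'_{k\ell} \leq \delta$ in all known positions. If $t_{ijk} > \delta$, then Lemma~\ref{LemTrunc} yields $t_{ijk} = x'_{ij} + x'_{jk} + x'_{ki} \leq -\delta + 2 \delta$, a contradiction.
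\end{proof}

\subsection{Preferences with cycles and ties} \label{Sec32}

\begin{lemma} \label{LemCut}
Let $a_{ij} > 1$ be an uncontested preference of an $(\alpha, \beta)$-matrix $\mathbf{A}$. There is a positive vector $\mathbf{d}$ with $d_j / d_i = \alpha \beta$ such that all known entries of $\mathbf{A}^{\mathbf{d}}$ are at most $\beta$.
\end{lemma}

\begin{proof}
Let $S$ consist of $j$ and the items reachable from $j$ in the preference graph. Then $i \notin S$. Set $d_\ell = \alpha \beta$ for $\ell \in S$ and $d_k = 1$ for $k \notin S$. Only the comparisons between $S$ and its complement change. If $k \notin S$, $\ell \in S$, and $a_{k\ell}$ is known, then $(\ell, k)$ is not an arc, so $a_{k\ell} \in [\alpha, \beta]$. The rescaled entry lies in $[1/\beta, 1/\alpha]$, and its reciprocal lies in $[\alpha, \beta]$.
\end{proof}

\begin{theorem} \label{Theo1}
Let $a_{ij} > 1$ be an uncontested preference of an $(\alpha, \beta)$-matrix. The lexicographically optimal completion satisfies
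\begin{equation} \label{eq_rows}
b_{ik} \geq \frac{\alpha}{\beta} \, b_{jk} \qquad \text{for all } k.
\end{equation}
In particular, if $\alpha = \beta$, then $w_i > w_j$ for every weighting method that respects row dominance, including the eigenvector and the logarithmic least squares methods.
\end{theorem}

\begin{proof}
The cases $k = i$ and $k = j$ follow from $a_{ij} > 1$. Let $k \neq i,j$. If $TI_{ijk} \leq \beta$, then $b_{jk} / b_{ik} \leq \beta / a_{ij} \leq \beta / \alpha$. If $TI_{ijk} > \beta$, take $\mathbf{d}$ from Lemma~\ref{LemCut} and apply Lemma~\ref{LemTrunc} to $\mathbf{A}^{\mathbf{d}}$. The entries of $\mathbf{B}^{\mathbf{d}}$ in positions $(j,k)$ and $(k,i)$ are at most $\beta$. Their product is $\alpha \beta \, b_{jk} / b_{ik}$, which gives \eqref{eq_rows} again.
\end{proof}

For acyclic $(\alpha, \alpha)$-matrices, the proof of \citet{Csato2024} works for any completion that minimises the largest triad inconsistency. Theorem~\ref{Theo1} does not hold for all these completions.

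\begin{example} \label{Examp1}
Let $n = 4$ and $a_{12} = a_{23} = a_{31} = a_{41} = \alpha$, while $a_{42}$ and $a_{43}$ are missing. The preference $a_{41}$ is uncontested. Fill in $\alpha^u$ and $\alpha^v$, respectively. With logarithms to base $\alpha$,
\[
t_{123} = 3, \qquad t_{412} = 2 - u, \qquad t_{423} = u + 1 - v, \qquad t_{431} = v.
\]
The choice $u = -1$, $v = -2$ minimises the largest triad inconsistency. But the products of rows $4$ and $1$ are $\alpha^{-2}$ and $\alpha^{-1}$, so the logarithmic least squares method gives $w_4 < w_1$. As the last three values of $t$ sum to $3$, the lexicographically optimal completion makes each of them equal to $1$. Then $u = v = 1$, and row $4$ dominates row $1$.
\end{example}

\subsection{Unequal intensities and the logarithmic least squares method} \label{Sec33}

\begin{theorem} \label{Theo2}
Let $n \geq 3$ and $1 < \alpha \leq \beta$.
\begin{enumerate}
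\item[(a)]
For every uncontested preference $a_{ij} > 1$ of an $(\alpha, \beta)$-matrix, the logarithmic least squares weights of the lexicographically optimal completion satisfy
\begin{equation} \label{eq_LLSM}
\frac{w_i}{w_j} \geq \frac{\alpha}{\beta^{(n-2)/n}}.
\end{equation}
Hence, all uncontested preferences are respected if $\beta^{n-2} < \alpha^n$.
\item[(b)]
There is a complete acyclic $(\alpha, \beta)$-matrix with a preference for which every anonymous weighting method that commutes with rescaling gives equality in \eqref{eq_LLSM}. Hence, each of these methods shows an ordinal violation if $\beta^{n-2} \geq \alpha^n$, regardless of the completion method.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{Theo1},
\[
\left( \frac{w_i}{w_j} \right)^n = a_{ij}^2 \prod_{k \neq i,j} \frac{b_{ik}}{b_{jk}} \geq \alpha^2 \left( \frac{\alpha}{\beta} \right)^{n-2}.
\]

(b) We change the first row of the familiar matrix with a constant upper triangle \citep{KoczkodajSzwarc2014}. Let $a_{1\ell} = \alpha$ for $\ell \geq 2$, and $a_{k\ell} = \beta$ for $2 \leq k < \ell$. Set $d_1 = (\beta / \alpha) \beta^{2/n}$, and $d_k = \beta^{2k/n}$ for $k \geq 2$. The entry of $\mathbf{A}^{\mathbf{d}}$ in position $(k,\ell)$ is $\beta^{1 - 2(\ell - k)/n}$ if $k < \ell$, and $\beta^{1 - 2(n + \ell - k)/n}$ if $k > \ell$. It depends only on $\ell - k$ modulo $n$, so anonymity forces equal weights for $\mathbf{A}^{\mathbf{d}}$. The weights of $\mathbf{A}$ are thus proportional to $1/d_k$, and $w_1 / w_2 = d_2 / d_1 = \alpha / \beta^{(n-2)/n}$.
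\end{proof}

Therefore, the worst case over all connected patterns of missing entries, cycles, and ties is the same as the worst case over complete acyclic matrices.

\subsection{Unequal intensities and the eigenvector method} \label{Sec34}

The condition of Theorem~\ref{Theo2} reads $(n-2) \log (\beta / \alpha) < \log (\alpha^2)$. For the eigenvector method, the logarithm is replaced by the strictly increasing function
\[
\psi(z) = \frac{z-1}{z+1}, \qquad z > 0.
\]
The proof refines the bound $\lambda_{\max} \leq 1 + (n-1)(\beta + 1/\beta)/2$ of \citet{AupetitGenest1993} for matrices with entries in $[1/\beta, \beta]$ by keeping track of two coordinates of the eigenvector.

\begin{theorem} \label{Theo3}
Let $n \geq 3$ and $1 < \alpha \leq \beta$.
\begin{enumerate}
\item[(a)]
If $\max \{ n-2; 5 \} \, \psi(\beta / \alpha) < \psi(\alpha^2)$, then the eigenvector weights of the lexicographically optimal completion respect all uncontested preferences of every $(\alpha, \beta)$-matrix.
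\item[(b)]
If $n$ is odd and $(n-2) \, \psi(\beta / \alpha) \geq \psi(\alpha^2)$, then the eigenvector method violates an uncontested preference of some complete $(\alpha, \beta)$-matrix.
\end{enumerate}
Thus, the condition in (a) is necessary and sufficient for odd $n \geq 7$.
\end{theorem}

\begin{proof}
(a) Let $m = \max \{ n-2; 5 \}$. Suppose that $a_{ij} > 1$ is uncontested but $w_i \leq w_j$. Applying Lemma~\ref{LemCut} and then Lemma~\ref{LemBox}, we get a rescaling $\mathbf{C}$ of $\mathbf{B}$ with entries in $[1/\beta, \beta]$, whose Perron vector $\mathbf{v}$ can be normalised such that
\[
v_i = 1, \qquad v_j = r := \alpha \beta \, w_j / w_i \geq \alpha \beta.
\]
Let $V = \sum_{k \neq i,j} v_k$.

\emph{Step 1: two inequalities.}
Rows $i$ and $j$ of the eigenvalue equation give
\begin{equation} \label{eq_two_rows}
\beta (\lambda_{\max} - 1) \geq r + V, \qquad (\lambda_{\max} - 1) r \leq \beta (1 + V).
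\end{equation}
Hence, $V (\beta^2 - r) \geq r^2 - \beta^2 > 0$, that is, $r < \beta^2$ and
\begin{equation} \label{eq_V0}
V \geq V_0 := \frac{r^2 - \beta^2}{\beta^2 - r}.
\end{equation}
Since $c_{k\ell} + c_{\ell k} \leq \beta + 1/\beta$,
\begin{equation} \label{eq_quadratic}
(\lambda_{\max} - 1) \sum_k v_k^2 = \sum_{k < \ell} (c_{k\ell} + c_{\ell k}) v_k v_\ell \leq \frac{\beta^2 + 1}{2 \beta} \left[ (V + r + 1)^2 - \sum_k v_k^2 \right].
\end{equation}
The Cauchy--Schwarz inequality gives $\sum_k v_k^2 \geq 1 + r^2 + V^2/m$. Combining this with \eqref{eq_quadratic} and the first inequality of \eqref{eq_two_rows}, we obtain
\begin{equation} \label{eq_H}
H(V) \leq \beta^2 + 1, \qquad \text{where} \quad H(z) = \frac{(2z + 2r + \beta^2 + 1)(1 + r^2 + z^2/m)}{(z + r + 1)^2}.
\end{equation}

\emph{Step 2: the value of $H$ at $V_0$.}
Let $y = (r^2 + \beta^2)/(r + \beta^2)$. Direct calculation shows that
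\[
V_0 + r + 1 = \frac{r (\beta^2 - 1)}{\beta^2 - r}, \qquad
2 V_0 + 2r + \beta^2 + 1 = \frac{(\beta^2 - 1)(\beta^2 + r)}{\beta^2 - r},
\]
\[
1 + r^2 + V_0 y = \frac{r^2 (\beta^4 - 1)}{\beta^4 - r^2}, \qquad
\frac{V_0}{y} = \frac{\psi(r^2 / \beta^2)}{\psi(\beta^2 / r)}.
\]
By the first three identities, $H(V_0)$ would equal $\beta^2 + 1$ if $V_0^2/m$ were replaced by $V_0 y$. So $H(V_0) - (\beta^2 + 1)$ has the sign of $V_0 / m - y$. By the fourth identity, this is the sign of $F(r / \beta)$, where
\[
F(z) = \psi(z^2) - m \, \psi(\beta / z).
\]
The function $F$ is strictly increasing, $F(\alpha) > 0$ by assumption, and $r / \beta \geq \alpha$. Therefore, $F(r / \beta) > 0$, $V_0 / m > y$, and $H(V_0) > \beta^2 + 1$.

\emph{Step 3: $H$ increases on $[V_0, \infty)$.}
From $F(r / \beta) > 0$ and $m \geq 5$, we get $\psi(\beta^2 / r) < 1/5$, so $r < \beta^2 < 3r/2$. With $\sigma = r + 1$, it follows that $y \geq (r^2 + r)/(5r/2) = 2 \sigma / 5$. For $z \geq V_0$, we thus have $z/m \geq 2 \sigma / 5$, and
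\[
u := \frac{z}{\sigma} \geq 2, \qquad \frac{m (1 + r^2)}{z} \leq \frac{5 \sigma}{2}, \qquad 2r + \beta^2 + 1 \leq \frac{7 \sigma}{2}.
\]
Consequently,
\begin{align*}
\frac{\sigma H'(z)}{2 H(z)} & = \frac{\sigma}{2z + 2r + \beta^2 + 1} + \frac{\sigma}{z + m(1 + r^2)/z} - \frac{\sigma}{z + \sigma} \\
& \geq \frac{1}{2u + 7/2} + \frac{1}{u + 5/2} - \frac{1}{u + 1} = \frac{u^2 + u/2 - 11/4}{(2u + 7/2)(u + 5/2)(u + 1)} > 0.
\end{align*}
Now \eqref{eq_V0} yields $H(V) \geq H(V_0) > \beta^2 + 1$, contradicting \eqref{eq_H}.

(b) Let $a_{1k} = \alpha$ for $k \geq 2$, and $a_{2k} = \beta$ for $k \geq 3$. Place the items $3, \dots, n$ on a circle, and let each be preferred with intensity $\beta$ to the next $(n-3)/2$. The preference $a_{12}$ is uncontested. Rescale by $d_1 = 1$ and $d_k = \alpha \beta$ for $k \geq 2$. In the resulting matrix $\mathbf{C}$, every off-diagonal entry is $\beta$ or $1/\beta$; those of the first row are $1/\beta$, and those of the second row are $\beta$. Rotational symmetry gives $v_3 = \dots = v_n$.

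Use the notation of part (a) with $i = 1$, $j = 2$, and $m = n-2$. Now \eqref{eq_two_rows}, \eqref{eq_quadratic}, and the Cauchy--Schwarz inequality hold with equality. Hence, $V (\beta^2 - r) = r^2 - \beta^2$, which forces $\beta < r < \beta^2$ and $V = V_0$. Furthermore, $H(V_0) = \beta^2 + 1$. The identities of Step~2 give $F(r / \beta) = 0$. Since $F(\alpha) \leq 0$, we have $\alpha \leq r / \beta$, that is, $w_1 \leq w_2$.
\end{proof}

\begin{example} \label{Examp2}
Take seven items. If the strict preferences have intensities between $5$ and $9$, the logarithmic least squares weights of $\mathbf{B}$ respect all uncontested preferences because $9^5 < 5^7$. The eigenvector method has this guarantee for intensities between $7$ and $9$, as $5/8 < 24/25$, but not for intensities between $6$ and $9$, as $1 > 35/37$.
\end{example}

For $n \geq 5$, the matrix in Theorem~\ref{Theo3}(b) contains cycles. On acyclic matrices, the eigenvector method comes close to the limit set by Theorem~\ref{Theo2}(b). To see this, we bound $\lambda_{\max}$ by the largest triad inconsistency; an earlier bound of this type is given by \citet{Kulakowski2015}.

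\begin{lemma} \label{LemEig}
If all triads of a pairwise comparison matrix satisfy $|t_{k\ell h}| \leq \tau$, where $\tau > 0$, then
\[
\lambda_{\max} - 1 \leq \sum_{s=1}^{n-1} e^{\tau (1 - 2s/n)} = \frac{\sinh (\tau - \tau / n)}{\sinh (\tau / n)}.
\]
\end{lemma}

\begin{proof}
After rescaling by the reciprocals of the row geometric means, every row of $\mathbf{X}$ sums to zero, and $\lambda_{\max}$ is unchanged. Fix $k$, and split the other items into a set $S$ of size $q$ and a set $T$ of size $n - 1 - q$. Let $\xi = \sum_{\ell \in S} x_{k\ell}$. The zero row sums and skew-symmetry give $\sum_{h \in T} x_{hk} = \xi$ and $\sum_{\ell \in S, h \in T} x_{\ell h} = \xi$. Thus,
\[
n \xi = (n - 1 - q) \xi + \xi + q \xi = \sum_{\ell \in S, \, h \in T} t_{k\ell h} \leq q (n - 1 - q) \tau.
\]
In other words, $\xi \leq \sum_{s=1}^q \tau (1 - 2s/n)$, with equality for $q = n-1$. So the off-diagonal entries in row $k$ of $\mathbf{X}$ are majorised by the numbers $\tau (1 - 2s/n)$, $1 \leq s \leq n-1$. Karamata's inequality for the convex exponential function yields $\sum_{\ell \neq k} e^{x_{k\ell}} \leq \sum_{s=1}^{n-1} e^{\tau (1 - 2s/n)}$. Finally, $\lambda_{\max}$ does not exceed the largest row sum.
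\end{proof}

\begin{theorem} \label{Theo4}
Let $1 < \alpha < \beta$ and $L = \log (\alpha \beta) / \log (\beta / \alpha)$. If $n - 1 < (\alpha / \beta) L$, then the eigenvector weights of the lexicographically optimal completion show no ordinal violation for any acyclic $(\alpha, \beta)$-matrix. If $n - 1 \geq L$, they show an ordinal violation for some acyclic $(\alpha, \beta)$-matrix. The two bounds on $n$ differ by less than $\log (\alpha \beta)$.
\end{theorem}

\begin{proof}
The inequality $n - 1 \geq L$ is equivalent to $\beta^{n-2} \geq \alpha^n$, so the second statement follows from Theorem~\ref{Theo2}(b). The third follows from $1 - \alpha / \beta < \log (\beta / \alpha)$.

For the first, let $\mu = \frac{1}{2} \log (\alpha \beta)$, $\varepsilon = \frac{1}{2} \log (\beta / \alpha)$, and $\tau = \log (\beta^2 / \alpha) = \mu + 3 \varepsilon$. The assumption reads $(n-1) e^{2 \varepsilon} < \mu / \varepsilon$. In particular, $n \varepsilon < \mu + \varepsilon$, hence $\tau / n > \varepsilon$.

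Number the items in a topological order, and replace the missing entries above the diagonal by $\alpha$. All entries above the diagonal lie in $[\alpha, \beta]$, so every triad of this completion has $TI \leq \beta^2 / \alpha$. By optimality, the same holds for $\mathbf{B}$. The function $\varphi(z) = (\sinh z)/z = \int_0^1 \cosh (zu) \, du$ is increasing for $z > 0$ and satisfies $\varphi(z + 2 \varepsilon) \leq e^{2 \varepsilon} \varphi(z)$. Lemma~\ref{LemEig} gives
\begin{align} \label{eq_lambda}
\lambda_{\max} - 1 & \leq (n-1) \frac{\varphi(\tau - \tau/n)}{\varphi(\tau/n)} \leq (n-1) \frac{\varphi(\mu + 2 \varepsilon)}{\varphi(\varepsilon)} \leq (n-1) e^{2 \varepsilon} \frac{\varphi(\mu)}{\varphi(\varepsilon)} \nonumber \\
& < \frac{\sinh \mu}{\sinh \varepsilon} = \frac{\alpha \beta - 1}{\beta - \alpha}.
\end{align}

Suppose that $a_{ij} > 1$ but $w_i \leq w_j$. By Theorem~\ref{Theo1} and $\lambda_{\max} > 1$,
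\begin{align*}
(\lambda_{\max} - 1) w_j & \geq (\lambda_{\max} - 1) w_i = a_{ij} w_j + \sum_{k \neq i,j} b_{ik} w_k \\
& \geq \alpha w_j + \frac{\alpha}{\beta} \left[ (\lambda_{\max} - 1) w_j - a_{ji} w_i \right] \geq \left[ \alpha + \frac{\alpha}{\beta} (\lambda_{\max} - 1) - \frac{1}{\beta} \right] w_j.
\end{align*}
Hence, $\lambda_{\max} - 1 \geq (\alpha \beta - 1)/(\beta - \alpha)$, contradicting \eqref{eq_lambda}.
\end{proof}

\subsection{The exact range for a given acyclic graph} \label{Sec35}

The ranges above cover all graphs at once, and they shrink as $n$ grows. For a particular graph, a wide range may be allowed even with many items.

Let $G$ be a connected directed acyclic graph. If its underlying undirected graph is a tree, then $\mathbf{B}$ has no inconsistent triad, and each preference implies row dominance for arbitrary intensities. Assume that it is not a tree. A step $(k,\ell)$ of a circuit is \emph{forward} if $(k,\ell)$ is an arc of $G$, and \emph{backward} otherwise. Let $f = f(Q)$ and $g = g(Q)$ be the numbers of forward and backward steps of circuit $Q$. Acyclicity implies $f, g \geq 1$.

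\begin{definition}
\emph{Balance of an acyclic graph}:
The \emph{balance} of $G$ is
\[
\kappa(G) = \min \left\{ \frac{g(Q) - 1}{f(Q) - 1} : Q \text{ is a circuit with } f(Q) \geq 2 \right\}.
\]
\end{definition}

Any undirected cycle can be traversed such that $f \geq g$, and then $f \geq 2$. Hence, $0 \leq \kappa(G) \leq 1$.

\begin{theorem} \label{Theo5}
Let $G$ be a connected directed acyclic graph whose underlying undirected graph is not a tree, and let $1 < \alpha \leq \beta$. The following are equivalent:
\begin{enumerate}
\item[(i)]
$\beta \leq \alpha^{1 + 2 \kappa(G)}$;
\item[(ii)]
for every $(\alpha, \beta)$-matrix with preference graph $G$ and every arc $(i,j)$, row $i$ dominates row $j$ in the lexicographically optimal completion;
\item[(iii)]
for every $(\alpha, \beta)$-matrix with preference graph $G$, the lexicographically optimal completion leads to no ordinal violation under any weighting method that respects row dominance.
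\end{enumerate}
\end{theorem}

\begin{proof}
Take logarithms to base $\alpha$, which does not affect Lemma~\ref{LemLocal}. Let $\rho = \log_\alpha \beta$ and $\kappa = \kappa(G)$. Then $x_{k\ell} \in [1, \rho]$ on the arcs, and every circuit satisfies
\[
\Delta(Q) := (g - 1) - \kappa (f - 1) \geq 0.
\]

(i) $\Rightarrow$ (ii):
Let $(k,\ell)$ be any forward step of a circuit $Q$. Since $\rho \leq 1 + 2 \kappa$ and $\Delta(Q) \geq 0$,
\begin{equation} \label{eq_circuit}
x(Q) \leq x_{k\ell} + (f-1) \rho - g \leq x_{k\ell} + (f-1) + 2 (g-1) - g = x_{k\ell} + |Q| - 3.
\end{equation}
Fix an arc $(i,j)$ and set $\delta = x_{ij} \geq 1$. As $\rho \leq 3$, \eqref{eq_circuit} gives $x(Q) \leq |Q| \leq \delta |Q|$ for all circuits. If $(i,j)$ is a step of $Q$, it gives $x(Q) \leq \delta + |Q| - 3 \leq \delta (|Q| - 2)$. By Lemma~\ref{LemLocal}, $t_{ijk} \leq x_{ij}$, that is, $x_{jk} \leq x_{ik}$ for all $k$.

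(ii) $\Rightarrow$ (i):
Suppose that $\rho > 1 + 2 \kappa$, and set $\delta = (\rho - \kappa)/(1 + \kappa) > 1$. Since $\rho - \delta = \kappa (\delta + 1)$, every circuit satisfies
\begin{equation} \label{eq_Delta}
(f-1) \rho - (g-1) = \delta (|Q| - 2) - (\delta + 1) \Delta(Q).
\end{equation}

Let $Q_0$ be a shortest circuit with $\Delta(Q_0) = 0$. It has no chord. Indeed, a chord would split it into two shorter circuits $Q_1$ and $Q_2$ that traverse the chord in opposite directions. Then $f(Q_1) + f(Q_2) = f(Q_0) + 1$, and the same holds for $g$. Hence, $\Delta(Q_1) + \Delta(Q_2) = 0$ and both terms vanish, contrary to the choice of $Q_0$.

Pick a forward step $(i,j)$ of $Q_0$. Assign logarithmic intensity $1$ to the arc $(i,j)$ and to the arcs traversed backward by $Q_0$, $\rho$ to the other arcs of $Q_0$, and $(1 + \rho)/2$ to all remaining arcs. By \eqref{eq_Delta}, $x(Q_0) = \delta (|Q_0| - 2)$, so the reverse of $Q_0$ has a negative sum. Any other circuit $Q$ visits an item outside $Q_0$ because there is no chord. Thus, it uses at least two arcs outside $Q_0$. Each of them contributes $(\rho - 1)/2$ less than the largest possible value of a step, which is $\rho$ for a forward step and $-1$ for a backward step. Therefore,
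\[
x(Q) \leq f \rho - g - (\rho - 1) = (f-1) \rho - (g-1) \leq \delta (|Q| - 2).
\]

Lemma~\ref{LemLocal} now gives $t_{\ell h k} \leq \delta$ for every step $(\ell, h)$ of $Q_0$ and every $k$. Choose an item $k \neq i,j$ on $Q_0$. The sum of $t_{\ell h k}$ over all steps of $Q_0$ telescopes to $x(Q_0) = \delta (|Q_0| - 2)$, and the two steps containing $k$ contribute zero. So each of the other $|Q_0| - 2$ terms equals $\delta$. In particular, $t_{ijk} = \delta > 1 = x_{ij}$, that is, $b_{jk} > b_{ik}$, and (ii) fails.

(ii) $\Leftrightarrow$ (iii):
Statement (ii) implies (iii) by definition. Conversely, let $b_{ik} < b_{jk}$ for an arc $(i,j)$. For fixed positive numbers $q_h$ that sum to one, taking $w_\ell$ proportional to $\prod_h b_{\ell h}^{q_h}$ defines a weighting method that respects row dominance. It gives $w_i < w_j$ if $q_k$ is close enough to one.
\end{proof}

\begin{example} \label{Examp3}
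Suppose that the items are arranged in levels, and each arc leads from one level to the next. Then $f = g$ for all circuits, so $\kappa(G) = 1$. With the lexicographically optimal completion, both the eigenvector and the logarithmic least squares methods avoid ordinal violations if $\beta \leq \alpha^3$, for any number of items. The same exponent appears in \citet[Theorem~1]{Csato2025} for a different graph and a different completion.

More generally, suppose that no arc joins the ends of a directed path of length at least two, and no directed path has more than $q$ arcs. Then $g \geq 2$ and $f \leq gq$ for all circuits, and $(g-1)/(gq-1) \geq 1/(2q-1)$. Hence, $\beta \leq \alpha^{(2q+1)/(2q-1)}$ is sufficient, again for any number of items.
\end{example}

\section{Conclusions} \label{Sec4}

The ordinal guarantee of the lexicographically optimal completion has been extended in two ways. First, cycles and ties do not endanger the strict preferences that lie on no directed cycle. Second, the intensities may vary within an explicit range. For the logarithmic least squares method, this range is $\beta^{n-2} < \alpha^n$. It becomes narrow for large $n$, but this is not caused by the missing entries: outside the range, ordinal violations can be excluded only by restricting the data further, or by giving up anonymity or commutation with rescaling. Theorem~\ref{Theo5} shows what can be gained by restricting the graph.

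Some questions remain open. For the eigenvector method, we have not determined the exact range for $n = 5$ and for even $n$, and Theorem~\ref{Theo4} leaves a short interval undecided for acyclic matrices. Theorem~\ref{Theo5} is exact for the whole class of methods that respect row dominance, so a particular weighting method may tolerate a wider range on a given graph. Finally, we do not know which other completion methods attain the bound of Theorem~\ref{Theo2}.

\end{document}
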